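# Minimum Input Selection for Structural Controllability in $O(m+n^2/2^{\sqrt{\log n}/\log\log n})$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix with $m$ nonzero entries, and let $F$ be a set of state variables that may not be actuated. We study the problem of making $\dot x=Ax$ structurally controllable by actuating as few variables outside $F$ as possible. We give a randomized word-RAM algorithm that is always correct and takes $O(m+n^2/2^{c\sqrt{\log n}/\log\log n})$ expected operations, for every constant $c$. This is linear in the input size whenever $m\ge n^2/2^{O(\sqrt{\log n}/\log\log n)}$. The same bound holds for maximum bipartite matching.

## 1 Introduction

This paper asks whether the best actuator locations for a linear system can be found in the time it takes to read the system. Given $\dot x=Ax$, we want a matrix $B$ with few nonzero rows such that
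$$\dot x=Ax+Bu$$
is controllable, where the rows indexed by a forbidden set $F$ must vanish. For a numerically specified $A$ this is NP-hard [2]. It becomes tractable if we ask only for structural controllability, that is, controllability for generic values of the nonzero entries. This version is called the *minimum structural controllability problem*.

### 1.1 Previous work and our results

After work by Commault and Dion [6] and by Pequito, Kar and Aguiar [7], Olshevsky [1] solved the problem deterministically in $O(n+m\sqrt n)$ operations, which is the Hopcroft–Karp bound for bipartite matching [9]. Assadi, Khanna, Li and Preciado [8] reduced the problem to bipartite matching, so it inherits all later progress there. With $\tilde O$ hiding polylogarithmic factors, this progress includes:

- randomized time $\tilde O(m+n^{1.5})$ [11];
- time $(n+m)^{1+o(1)}$, first randomized [12] and then deterministic [13, 14];
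- deterministic time $\tilde O(n^2)$ [15];
- near-linear time, announced for maximum flow in a recent preprint [16].

Each of these bounds exceeds $m$ by an unbounded factor.

We remove that factor for all densities $m/n^2\ge 2^{-O(\sqrt{\log n}/\log\log n)}$, and in particular for every inverse polylogarithmic density. In this range our expected running time is $O(m)$, which is optimal. Below this range the bound degrades gradually, reaching $O(m\log n)$ at $m=n^{2-\delta}$ for a small constant $\delta$.

Unlike the algorithm of [1], ours uses randomness, although its answer is always correct. We claim no improvement for sparse systems, and the hidden constants are large.

### 1.2 Literature overview

Structural controllability goes back to Lin [3] and to Shields and Pearson [4]. Liu, Slotine and Barabási [5] applied it to large networks. The survey [21] covers input selection and its variants.

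We borrow several tools:

- Compressing a dense graph through shared neighborhoods is an idea of Feder and Motwani [10].
- Our descent routine adapts the dual interior point method of van den Brand et al. [14]. We use their data structure as a black box, as Li and Wice [17] also do.
- Sampling the constraints of a linear program and adding the others on demand is in the spirit of Clarkson [18].
- We use certificates in the sense of kinetic data structures [19], dependent random choice [20], and the dyadic argument of Rademacher and Menshov.

The main new point is that the compressed edges need to be inspected only $o(\log n)$ times on average when $m=n^{2-o(1)}$, although the interior point method has $\Theta(\log n)$ phases.

## 2 Problem statement and our result

Call $I\subseteq\{1,\dots,n\}$ *feasible* if $I\cap F=\emptyset$ and $(A,B(I))$ is structurally controllable, where $B(I)$ is diagonal with support $I$. The task is to find a feasible set of minimum size, or to report that there is none.

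The input lists $F$ and the positions of the nonzero entries of $A$. We use a unit-cost RAM with $O(\log n)$-bit words that can draw uniform random integers. Logarithms are to base two unless written $\ln$. Throughout, $L=\log n$.

**Theorem 2.1.** *There are a constant $\delta>0$ and a randomized algorithm for the minimum structural controllability problem that is always correct and has the following expected running times.*

1. *If $m\ge n^{2-\delta}$ and $k=\log(2n^2/m)$, the expected time is*
$$O\Big(m+m\,\frac{k^2}{L}\log^2\frac Lk\Big).\tag{1}$$
2. *For all $m$ and every constant $c$, the expected time is $O\big(m+n^2/2^{c\sqrt L/\log L}\big)$.*

This follows from the corresponding result for matchings.

**Theorem 2.2.** *Let $n^{2-10^{-6}}\le m\le n^2$. In a bipartite graph with $n$ vertices on each side and at most $m$ edges, a maximum matching can be found in expected time (1).*

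The term $m$ is necessary for an algorithm that is always correct. Take a loop at every state, a cycle through $2,\dots,n$, and any further edges among $2,\dots,n$. Two inputs are needed. If any one of the further edges is replaced by $2\to1$, one input suffices. So all of these edges must be read.

Section 3 derives Theorem 2.1 from Theorem 2.2, and Section 4 proves Theorem 2.2.

## 3 A combinatorial reformulation

The reduction in this section is known in substance [7, 8]. We include it to show that it takes linear time.

Let $G(A)$ have an edge $i\to j$ whenever $A_{ji}\ne0$. Let $C_1,\dots,C_l$ be its strongly connected components with no entering edge.

**Theorem 3.1 ([3, 4, 5]; see [1, Section 3]).** *The pair $(A,B(I))$ is structurally controllable if and only if $I$ meets every $C_i$, and some set of edges with distinct tails and distinct heads has every vertex outside $I$ as a head.*

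Form a bipartite graph with left vertices $1',\dots,n',c_1,\dots,c_l$ and right vertices $1,\dots,n$. Join $i'$ to $j$ for each edge $i\to j$, and join $c_i$ to every vertex of $C_i\setminus F$. Let $\nu$ be its matching number.

**Proposition 3.2.** *A feasible set exists if and only if no $C_i$ lies inside $F$ and some matching covers $F$. In that case the optimum is $n+l-\nu$. The problem is solved by two maximum matching computations in subgraphs of this graph and $O(n+m)$ further operations.*

*Proof.* The first claim is Theorem 3.1 applied to the complement of $F$. If $I$ is feasible, match its complement as in Theorem 3.1 and match each $c_i$ into $I\cap C_i$. This gives $\nu\ge n-|I|+l$.

Conversely, compute a matching $M_1$ whose set of right endpoints is $F$, and a maximum matching $M_2$. Each vertex of $F$ missed by $M_2$ starts a path of $M_1\triangle M_2$. Since $M_2$ is maximum, that path ends at a right vertex outside $F$. Switching $M_2$ along these paths gives a maximum matching that covers $F$.

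Put into $I$ every right vertex that is not matched to a primed vertex. For each unmatched $c_i$, add a vertex of $C_i\setminus F$. Then $I$ is feasible and $|I|\le n+l-\nu$. ∎

*Proof of Theorem 2.1.* Take $\delta=10^{-7}$. The graph above has at most $2n$ vertices per side and at most $m+n$ edges, so part 1 follows from Theorem 2.2.

For part 2, let $k_0=c\sqrt L/\log L$. If $k\le k_0$, then (1) is $O(m)$. If $k>k_0$, it is $O(n^22^{-k}k^2/k_0^2)=O(n^22^{-k_0})$. When $m<n^{2-\delta}$, use instead the deterministic $(n+m)^{1+o(1)}$ matching algorithm of [13]. ∎

## 4 Finding a maximum matching

We look for a polynomially smaller subgraph with the same matching number. To find it, we move a fractional dual solution toward optimality. An edge constraint is passed to the optimization routine only if it is sampled or is about to be violated.

The other edges are watched in bundles. The cost of watching is proportional to the number of constant-factor changes in the slacks of the bundles. Large sets of nearly tight edges turn out to be redundant. This lets us truncate the main barrier so that its range is $O(k)$ per bundle rather than $O(L)$, and that range limits how often the slacks change.

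### 4.1 Closed sets, chunks and parameters

Let the graph have sides $U,V$ and matching number $\nu$. We may assume that $n$ is a large power of two. Replace $k$ by $\lceil\max(k,\log L)\rceil$, which changes (1) by at most a constant factor.

**The dual.** Let $b$ equal $-1$ on $U$ and $1$ on $V$. For $p\in\mathbb R^{U\cup V}$, the *slack* of an edge $e=(u,v)$ is $s_e(p)=p_v-p_u$. For a set $c$ of edges, put $s_c=\min_{e\in c}s_e$.

A vertex set $S$ is *closed* under $e$ if $s_e(1_S)\ge0$. By König's theorem, the minimum of $b(S)$ over the sets closed under an edge set is the matching number of that edge set minus $n$. Define
$$\operatorname{gap}(p)=b^Tp-(\nu-n).$$

**Chunks.** Let $d=\lfloor L/(10(k+2))\rfloor$, and divide $U$ into blocks of $d2^k$ vertices, the last possibly smaller. For each $v\in V$ and each block, divide the edges between them into *chunks* of $d$ edges and at most one smaller chunk. The number of chunks is at most
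$$m/d+n\lceil n/(d2^k)\rceil\le M:=2m/d=O(mk/L).$$

The *type* of a chunk or of a single edge is its set of left endpoints. There are at most $n(e2^k)^d\le n^{1.1}$ possible types. Radix sorting and a trie produce the chunks and number their types in $O(m)$ time.

**Parameters.** Let $Q$ be the largest power of two not exceeding $n^{10^{-5}}$. Set
$$P_0=2^{4k},\quad P_1=Q^4,\quad \sigma_0=P_0^{-11},\quad\sigma_1=P_1^{-11},\quad \sigma=\sigma_1/Q^3,$$
$$\rho=\sigma^4,\quad R=\sigma^{-5},\quad T=Q^2/\rho,\quad Z=n^2/P_0,\quad \beta=1/800,\quad\lambda=\beta/5.$$
Here $\rho$ will be a step length, $1/R$ a sampling rate, $T$ a bound on the number of rounds, and $Z$ the error tolerated per phase. We have
$$L^4\le P_0\le Q,\qquad \max(R,\,TQ^4)\le n^{0.003},\qquad n^2/Q\le Z\le M/L.$$

### 4.2 Three subroutines

#### 4.2.1 Descent

**Theorem 4.1 ([14, Definition 5.2 and Theorem 5.4]).** *Consider an undirected graph of size $n^{O(1)}$ with capacities $u_{xy}\in[n^{-O(1)},n^{O(1)}]$, vertex potentials, and a polynomially bounded vertex vector $g$ whose entries sum to zero. Fix a threshold $\epsilon'$. For some $\alpha=n^{o(1)}$, a deterministic data structure supports the following in $n^{o(1)}$ amortized time.*

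- *It inserts and deletes edges, transfers value between two entries of $g$, and answers potential queries.*
- *After each update it holds an implicit vertex set $C$. It reports $g(C)\le0$ and an upper bound $\bar u$ on the capacity of the cut $C$, such that*
$$\frac{g(C)}{\bar u}\le\frac1\alpha\min_z\frac{g^Tz}{\sum_{xy}u_{xy}|z_x-z_y|}.$$
- *Given $0<\eta\le1/\bar u$, it adds $\eta$ to the potentials on $C$. It then lists a set of edges containing every edge whose potential difference, multiplied by its capacity, has changed by at least $\epsilon'$ since the edge was inserted or last listed. In total, $\kappa$ such operations list $\kappa n^{o(1)}/\epsilon'$ edges.*

We apply this to a system of variables with an affine objective $\ell$ and constraints $s_i>0$. Each $s_i$ is a difference of two variables plus a constant, and one variable is fixed at zero. In our use, all data have $O(L)$ bits, all slacks stay below $4$, and each constraint has slack at least $n^{-10}$ when inserted. An *edit* inserts or deletes a constraint, changes a coefficient of $\ell$, or initializes an unused variable. Put
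$$\mathcal B=\ell+Q\sum_i\ln(4/s_i).$$

**Lemma 4.2.** *There is a procedure* Descend *with the following properties.*

1. *Each step either moves the variables or relaxes one constraint by less than $n^{-10}$. Slacks stay positive, and values keep $O(L)$ bits.*
2. *Each step lowers $\mathcal B$ by at least $\sqrt Q$ and changes the vector $(\ln s_i)_i$ by at most $1$ in $\ell_1$-norm.*
3. *If it stops at $x$, then every $y$ with nonnegative slacks satisfies*
$$\ell(y)\ge\ell(x)-2Q\sum_i\big(1-s_i(y)/s_i(x)\big)_+.$$
4. *Over all calls, the time is $n^{o(1)}$ per variable, edit, step and value query.*

*Proof.* Use Theorem 4.1 with a vertex for each variable and an edge for each constraint. A variable's value is its potential relative to the fixed variable, plus a stored constant. Unused variables are attached to the fixed one by pendant edges and have $g=0$, so they do not affect the minimum ratio.

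Let $\epsilon=1/(100\alpha)$ and $\epsilon'=\epsilon/4$. By resetting the capacity of every listed constraint, maintain $|u_is_i-1|\le\epsilon/2$. Maintain also
$$g=\nabla\ell/Q-\sum_iu_i\nabla s_i,$$
with the fixed variable absorbing the sum of the other entries. If a listed constraint has slack below $n^{-10}$, relax it so that its slack doubles, and count this as a step. Such a step satisfies property 2, and these steps keep the capacities polynomially bounded.

If $g(C)/\bar u\le-1/(2\alpha)$, move by a power of two $\eta\in[\epsilon/(2\bar u),\epsilon/\bar u]$. The slack changes $\Delta_i$ satisfy $\sum u_i|\Delta_i|\le\epsilon$, and $\eta g(C)\le-25\epsilon^2$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the change in $\mathcal B/Q$ is at most
$$-25\epsilon^2+\epsilon^2+4\epsilon^2\le-Q^{-1/2}.$$
This proves property 2.

Otherwise stop. The minimum ratio is then at least $-1/2$. With $\Delta_i=s_i(y)-s_i(x)$, we obtain
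$$\frac{\ell(y)-\ell(x)}Q\ge\sum_iu_i\Big(\Delta_i-\frac{|\Delta_i|}2\Big)\ge-2\sum_i\frac{(-\Delta_i)_+}{s_i(x)}.$$
This is property 3. Property 4 follows from Theorem 4.1. ∎

#### 4.2.2 Retiring vertices

The algorithm will delete edges. An edge is *current* until it is deleted.

**Lemma 4.3.** *Let $P\in\{P_0,P_1\}$. Let $H$ be an edge set in which the neighbors of any left vertex can be listed in $O(n)$ time. In $O(n^{1.01})$ time, with error probability at most $n^{-2}$, we can either certify $|H|<n^2/P$ or find $X\subseteq U$ and a set $Y$ of right endpoints of $H$ such that:*

- *$|X|\le2n/P$ and $|Y|\ge n/(4P)$;*
- *for each $v\in Y$, all but at most $2n/P^2$ vertices $v'\in Y$ share at least $n/P^6$ of their $H$-neighbors in $X$ with $v$.*

*Proof.* Call an ordered pair of right vertices *poor* if it has fewer than $n/(16P^4)$ common neighbors. Suppose $|H|\ge n^2/P$, and let $Y_0$ be the neighborhood of a random left vertex. Then $|Y_0|\ge n/(2P)$ with probability at least $1/(2P)$.

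The expected number of poor pairs in $Y_0$ is at most $n^2/(16P^4)$, so this number exceeds $n^2/(4P^3)$ with probability at most $1/(4P)$. Hence, with probability at least $1/(4P)$, at least $n/(4P)$ vertices of $Y_0$ have at most $n/P^2$ poor partners in $Y_0$. We try $O(PL)$ choices of $Y_0$.

To test pairs, sample $O(P^4L)$ left vertices. *Accept* a pair if at least a $1/(32P^4)$ fraction of the sample is adjacent to both of its vertices. By Chernoff bounds, every pair that is not poor is accepted, and every accepted pair has at least $n/(64P^4)$ common neighbors.

Next sample $O(P^4L)$ right vertices. Use them to estimate, within $n/(2P^2)$, how many unaccepted partners in $Y_0$ each $v\in Y_0$ has. Let $Y$ contain the vertices whose estimate is at most $3n/(2P^2)$.

If no trial gives $|Y|\ge n/(4P)$, declare $|H|<n^2/P$. Otherwise put each left vertex in $X$ with probability $1/P$. Chernoff bounds give $|X|\le 2n/P$, and give every accepted pair at least $n/P^6$ common neighbors in $X$. The time is $O(nP^9L^3)$. ∎

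The procedure Retire$(P,p)$ applies the lemma to the set $H$ of current edges that have $s_e(p)\le P^{-10}$ and whose right endpoint has not yet been retired at level $P$. If it obtains $X$ and $Y$, it marks $Y$ as *retired at level $P$*. Each left vertex outside $X$ then keeps only its first $4n/P^2$ current edges into $Y$, and its other edges into $Y$ are deleted.

At most $2n|Y|/P+4n^2/P^2\le18n|Y|/P$ edges survive at $Y$. So at level $P$ there are at most $4P$ retirements, and at most $18n^2/P$ edges survive them in total.

**Lemma 4.4.** *Suppose that $S$ is closed under the edges that are current after a retirement, and that at most $n^2/P^8$ edges $e\in H$ have $s_e(1_S)=1$. Then $S$ is closed under the deleted edges.*

*Proof.* Suppose that $(u,v)$ was deleted, with $u\in S$ and $v\notin S$. The $4n/P^2$ surviving neighbors of $u$ in $Y$ lie in $S$. At least $2n/P^2$ of them share at least $n/P^6$ of their $H$-neighbors in $X$ with $v$. These shared neighbors lie outside $S$, because their edges to $v$ survive. This gives $2n^2/P^8$ edges of $H$ with $s_e(1_S)=1$, a contradiction. ∎

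#### 4.2.3 The monitor

The monitor holds *items*, which are initially the chunks. When a vertex is first retired, its chunks still in the monitor are replaced by one singleton item for each of their surviving edges. A singleton is removed if its edge is later deleted.

In each round the monitor receives a point $p$ and computes $\pi_w=\max_{u\in w}p_u$ for every type $w$. An item of type $w$ at $v$ has slack $p_v-\pi_w$. The monitor collects all new items, and all items with a failed certificate as defined below. A collected item with slack below $4\sigma$ is *reported* and leaves the monitor.

Every other collected item $c$ is *placed*, as follows. Its *scale* is the power of two $a$ with $a\le s_c<2a$. Fix in advance a partition of the types into classes of $r=\lceil\sqrt n\rceil$ types each, the last possibly smaller. Group the items being placed by right endpoint, class and scale. In each group choose a uniformly random *pivot*, of type $w_0$ say. An item of type $w$ in the group receives two certificates:

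1. $p_v-\pi_{w_0}$ stays within $a/16$ of its present value;
2. $\pi_{w_0}-\pi_w$ stays within $a/8$ of its present value.

The first certificate is shared by the group. The second is shared by all items placed in this round with the same $(w_0,w,a)$. So a round creates $O(n^{1.6}L)$ certificates. Each keeps a doubly linked list of its items, and we check all certificates in every round.

If $K$ is the total number of placements, then $T$ rounds cost
$$O(m+K+T^2n^{1.6}L)=O(m+K).$$
After each update, every item in the monitor has slack at least $13a/16\ge3\sigma$.

### 4.3 The algorithm

Define the decreasing functions
$$\psi_0(s)=\ln\frac2{s+\sigma_0},\qquad \psi_1(s)=\ln\frac{s+\sigma_0}{s+\sigma}+\frac{\sigma_1}{s+\sigma}.$$
There are two kinds of *terms*.

- Every original chunk $c$ gives a *coarse term* with function $\psi_c=\psi_0$. It is never removed.
- Every current edge $c$ gives a *fine term*. Its function is $\psi_c=\psi_1$ until its right endpoint is first retired, and $\psi_c=\psi_0+\psi_1$ afterwards.

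At the start, sample each term independently with probability $1/R$. We write $\widehat\sum$ for $R$ times the sum over the sampled terms that are present.

The descent system has a variable $x_v$ for each vertex. Its *permanent constraints* are $0<x_v<1$ for all vertices, and $s_e(x)>0$ for all *enforced* edges. Initially the edges of the sampled terms are enforced. An enforced edge stays enforced, even if it is deleted.

The run is divided into phases $j=1,\dots,3L$, and phase $j$ uses $t=2^j$. The initial point $p=q_0$ equals $1/4$ on $U$ and $3/4$ on $V$. Phase $j$ will end by recording a point $q_j$.

Consider a round of phase $j$ that starts at $p$. Put $f_c=-\psi_c'(s_c(p))$. Put $\lambda_c=\lambda$ if $c$ is fine, or if $c$ is coarse and
$$|\psi_0(s_c(p))-\psi_0(s_c(q_{j-1}))|>\beta.$$
Otherwise put $\lambda_c=0$. With $\varphi_c(z)=-z+\lambda_c|z|$, the round works with the function
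$$G(x)=t\,b^T(x-p)+\widehat\sum f_c\,\varphi_c\big(s_c(x)-s_c(p)\big).$$
This is a linearized barrier together with a charge for movement. It is convex, because $\varphi_c$ is convex and decreasing and $s_c$ is concave.

To represent $G$, take fresh variables $y_c,y_c'$ for each sampled term $c$, whose right endpoint we call $v$. Add the *temporary constraints*
$$y_c>x_u+s_c(p)\ \text{ for }(u,v)\in c,\qquad y'_c>y_c,\qquad y_c'>x_v,\qquad y'_c<2,$$
and also $|x_w-p_w|<2\rho$ for every vertex $w$. Set
$$\ell=t\,b^T(x-p)+\widehat\sum f_c\big[(1-\lambda_c)(y_c-x_v)+2\lambda_c(y_c'-x_v)\big].$$
Taking $y$ and $y'$ as small as the weak inequalities allow gives $\ell=G(x)$. Start from $y_c=p_v+n^{-5}$ and $y_c'=p_v+2n^{-5}$, where $0\le\ell\le1$. Coefficients are rounded to multiples of $n^{-5}$. This changes $\ell$ by $O(1)$, which is absorbed in the error terms below.

> **One round.**
> 1. Update the monitor at $p$, and enforce all edges of the reported items.
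> 2. Add the temporary constraints, set $\ell$, and run Descend. Let $p'$ be the resulting point, $\kappa$ the number of steps, and $\ell'$ the final value of $\ell$. Remove the temporary constraints and variables.
> 3. Call the round *short* if $\kappa\le\rho Z/Q$ and $\ell'\ge-2\rho Z$. In a short round, run Retire$(P_1,p)$. If it retires nothing, run Retire$(P_0,p)$. If that also retires nothing, set $q_j=p$ and end the phase.
> 4. Set $p=p'$.

After phase $3L$, return a maximum matching of the enforced edges, computed by [13]. The run is aborted if it would exceed any of three limits: $T$ rounds, $Z/Q$ permanent constraints, or $n^2$ descent steps.

By the last limit, all relaxations together amount to at most $n^{-8}$. A round therefore changes each slack by at most $5\rho$. It follows that current edges that are not enforced always have slack at least $\sigma$.

**Proposition 4.5.** *A run with $O(n^2/R)$ sampled terms, $K$ placements and $\kappa_{\rm tot}$ descent steps takes $O(m+K)+\kappa_{\rm tot}n^{o(1)}$ operations.*

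**Theorem 4.6.** *With probability at least $1/2$, the run has $O(n^2/R)$ sampled terms, is not aborted, returns a maximum matching, and satisfies*
$$K=O\big(Mk\log^2(L/k)\big),\qquad\kappa_{\rm tot}=O(Mk/\sqrt Q).$$

Since $M=O(mk/L)$, these two statements give Theorem 2.2. Stop each run after a suitable constant times (1) operations, test its output with one augmenting path search, and repeat on failure.

*Proof of Proposition 4.5.* A round has $O(Ln^2/R)=O(L\rho\sigma n^2)$ temporary constraints. The total number of variables, edits and queries is thus
$$O(TL\rho\sigma n^2+Z/Q)=O(n^2/Q).$$
These operations and the final matching cost $n^{2+o(1)}/Q=O(m)$.

There are at most $8P_1+3L$ short rounds, and each vertex is retired at most twice. So the calls to Retire cost $O(m)$. Sampling costs $O(m)$, and the monitor costs $O(m+K)$. ∎

### 4.4 Analysis

The points depend on both the sample and the pivots. We handle this dependence by a union bound over all possible histories.

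A *transcript* lists the points at the boundaries of at most $T$ rounds, together with the round, level and sets $X,Y$ of each retirement. It has at most $n^{1.01}$ bits. It determines the current edges and all terms at all times. Together with the pivot choices, it also determines the behavior of the monitor.

When an item is placed at scale $a$, its *exit time* is the first later round in which its slack differs from its slack at placement by more than $a/16$. The exit time is $\infty$ if there is no such round. It is computed from the transcript, whether or not the item remains in the monitor. A placement is *good* if the item's exit time is at most that of its pivot. Let $K_{\rm good}$ be the number of good placements.

**Lemma 4.7.** *Fix a family of at most $\exp(n^{1.02})$ functions $\theta$ from the initial terms to $[0,n^{0.01}]$. With probability $1-o(1)$, every call to Lemma 4.3 succeeds, $K\le4K_{\rm good}+n^{1.6}$, and every $\theta$ in the family satisfies*
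$$R\sum_{c\text{ sampled}}\theta_c\le2\sum_c\theta_c+n^{1.1},\qquad \sum_c\theta_c\le2R\sum_{c\text{ sampled}}\theta_c+n^{1.1}.\tag{2}$$

*Proof.* The calls to Lemma 4.3 use fresh randomness, and there are fewer than $n$ of them. By Chernoff bounds, (2) fails for a given $\theta$ with probability at most $\exp(-n^{1.07})$.

Now fix a transcript and run the monitor on it. Conditioned on the past, a group of size $z\le r$ makes a number $W$ of good placements with $\mathbb EW\ge z/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\,e^{(z/4-W)/r}\le1.$$
Applying this to the groups in order gives $\mathbb E\,e^{(K/4-K_{\rm good})/r}\le1$. So the bound on $K$ fails with probability at most $\exp(-n^{1.05})$. Take a union bound over the transcripts. ∎

We take the family to contain the following functions, for every transcript, round, level and vertex set $S$:

- the indicators of all terms, of the coarse terms, and of the edges that survive a retirement of their right endpoint;
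- the indicator of the edges of $H$ with $s_e(1_S)=1$;
- the *weight* $f_c\cdot(s_c+\sigma)$ of a fine term;
- the *variation* of a fine term, which is the sum of $|\psi_c(s_c(p'))-\psi_c(s_c(p))|$ over the rounds in which it is present;
- the *jump count* $J_c$ of a coarse term, which is the largest number of nonoverlapping time intervals across each of which $\psi_0(s_c)$ changes by at least $10\beta$.

Each function is zero on the terms to which it does not apply. Slacks below $-n^{-8}$ are treated as $-n^{-8}$, which affects neither sampled terms nor current edges in an actual run. All values then lie in the required range.

From now on we assume the event of Lemma 4.7. In particular, $\widehat\sum1=O(n^2)$, and the coarse terms contribute $O(M)$ to this sum. Until we show that no abort occurs, all statements refer to the run up to a possible abort.

Define the potential
$$\Phi=t\operatorname{gap}(p)+\widehat\sum\psi_c(s_c(p))+Q\sum_{i\text{ permanent}}\ln(4/s_i).$$

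**Lemma 4.8.** *Let $\Gamma\ge\kappa\sqrt Q$ be the decrease of $\mathcal B$ in step 2 of a round.*

1. *Step 2, even if interrupted, lowers $\Phi$ by at least*
$$\Gamma+\widehat\sum\lambda_c\big|\psi_c(s_c(p'))-\psi_c(s_c(p))\big|-O(QL^2\rho\sigma n^2).$$
2. *If the round is not short, then $\Gamma\ge\rho Z/\sqrt Q$.*
3. *If the round is short, then $t\,b^T(p'-p)\le O(Z)$. Moreover, $G(q)\ge-O(Z)$ for every $q$ that violates no unrelaxed permanent constraint by more than $n^{-8}$.*

*Proof.* On the relevant range, $|\psi_c'|=O(\sigma^{-2})$ and $|\psi_c''|=O(\sigma^{-3})$. Linearization therefore costs $O(\rho^2/\sigma^3)=O(\rho\sigma)$ per term. Also $G(p')\le\ell'+O(1)$, and each temporary constraint changes $\mathcal B$ by $O(QL)$. These estimates give part 1.

By property 2 of Lemma 4.2, the barrier part of $\mathcal B$ changes by at most $Q\kappa$. Hence $\Gamma\ge-\ell'-Q\kappa$, which together with $\Gamma\ge\kappa\sqrt Q$ gives part 2. It also follows that $\ell'\le1+Q\kappa$. In a short round, therefore,
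$$t\,b^T(p'-p)\le\ell'+O(n^2\rho/\sigma^2)\le O(Z).$$

For the last claim, replace $q$ by $(1-n^{-7})q+n^{-7}q_0$. This removes all violations and changes $G(q)$ by $O(1)$. Apply property 3 of Lemma 4.2 to the point $p+\rho(q-p)$, with $y,y'$ chosen so that $\ell=G$.

Each temporary constraint contributes at most $1$ to the sum in that property. A permanent constraint whose slack went from $s_i$ to $s_i'$ contributes at most
$$\big(1-(1-\rho)s_i/s_i'\big)_+\le\rho+|\ln(s_i'/s_i)|.$$
Since $G$ is convex and $G(p)=0$,
$$\rho G(q)\ge G(p+\rho(q-p))\ge\ell'-2Q\big(O(L\rho\sigma n^2)+\rho Z/Q+\kappa\big)\ge-O(\rho Z).\qquad∎$$

Let $\Omega$ denote the sum $\widehat\sum f_c(s_c(p)+\sigma)$ over the fine terms. For $s'\ge0$ and $s\ge-n^{-8}$ we have $\varphi_c(s'-s)\le-s'/2+2(s+\sigma)$. For a coarse term, $f_c(s_c+\sigma)\le1$. So in a short round, every $S$ that is closed under the enforced edges satisfies
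$$t\big(b^Tp-b(S)\big)+\tfrac12\widehat\sum f_c\,s_c(1_S)\le O(M+\Omega).\tag{3}$$

**Lemma 4.9.** *The current and enforced edges together always contain a matching of size $\nu$, and $\operatorname{gap}(p)\ge-n^{-8}$. In the last round of each phase, $\Omega=O(Z)$.*

*Proof.* The weight of a fine term with slack $s$ is at most
$$\frac{\sigma_0}{s+\sigma_0}+\frac{\sigma_1}{s+\sigma}+[\text{its right endpoint is retired}].$$
This is always $O(Q^3)$, so $\Omega=O(n^2Q^3)$.

If Retire$(P,p)$ retires nothing, at most $19n^2/P$ current edges have slack at most $P^{-10}$. When this holds for $P_1$, the second summands total $O(Q^3n^2/P_1)=O(Z)$, and (2) gives $\Omega=O(n^2)$. When it also holds for $P_0$, the first summands total $O(n^2/P_0)$. The third summands always total $O(Z)$. So $\Omega=O(Z)$ in the last round of a phase.

We prove the first sentence by induction. Given a matching of size $\nu$ among the current and enforced edges,
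$$b^Tp=\sum_{e\text{ matched}}s_e(p)+\sum_{v\in V\text{ unmatched}}p_v-\sum_{u\in U\text{ unmatched}}p_u\ge\nu-n-n^{-8}.$$

Suppose that a retirement at level $P$ destroys all such matchings. Then some $S$ with $b(S)\le\nu-n-1$ is closed under the enforced edges and the remaining current edges. For this $S$, the first term of (3) is nonnegative.

Every $e\in H$ has $f_e\ge P^9/8$. By (3) and (2), the number of $e\in H$ with $s_e(1_S)=1$ is at most
$$O\big((M+\Omega)/P^9\big)+n^{1.1}.$$
At level $P_1=Q^4$ we have $\Omega=O(n^2Q^3)$. At level $P_0$ we have $\Omega=O(n^2)$, because the call at level $P_1$ has just retired nothing. In both cases the number is at most $n^2/P^8$.

By Lemma 4.4, $S$ is also closed under the deleted edges. This contradicts the induction hypothesis. ∎

The next lemma is where $L$ is replaced by $k$. Let $g_j=2^j\operatorname{gap}(q_j)$, and put
$$D(p,q)=\widehat\sum_{c\text{ coarse}}\min\Big\{1,\big(\psi_0(s_c(p))-\psi_0(s_c(q))\big)^2\Big\}.$$
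Note that $D(p,q)=O(M)$ for all $p,q$.

**Lemma 4.10.** *We have $\sum_jg_j=O(Mk)$. For every increasing sequence $j_0<j_1<\cdots$, we have $\sum_iD(q_{j_i},q_{j_{i+1}})=O(Mk)$.*

*Proof.* For $x>0$, the quantity $x-1-\ln x$ is at least $\frac13\min\{1,\ln^2x\}$. It is also at least $\frac14\min\{(x-1)^2,|x-1|\}$. Averaging these two bounds and using $\lambda_c\le1/8$ gives
$$1-x+\lambda_c|x-1|\le-\ln x-\tfrac16\min\{1,\ln^2x\}+2\lambda_c^2.\tag{4}$$

Consider the last round of phase $j$, so that $p=q_j$, and take $q$ as in Lemma 4.8(3). For a coarse term, put
$$x=\frac{s_c(q)+\sigma_0}{s_c(p)+\sigma_0}.$$
The left side of (4) is then the summand of this term in $G(q)$, and $-\ln x$ is its change in $\psi_0$. By the choice of $\lambda_c$,
$$\widehat\sum_{c\text{ coarse}}2\lambda_c^2\le\frac{2\lambda^2}{\beta^2}D(q_{j-1},q_j)\le\tfrac1{12}D(q_{j-1},q_j).$$
The fine terms contribute at most $2\Omega=O(Z)$ to $G(q)$.

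Write $\Psi(q)=\widehat\sum_{c\text{ coarse}}\psi_0(s_c(q))$, so that $0\le\Psi\le O(Mk)$. Put $E_j=g_j+\Psi(q_j)$. The inequality $G(q)\ge-O(Z)$ becomes
$$E_j\le2^j\operatorname{gap}(q)+\Psi(q)-\tfrac16D(q_j,q)+\tfrac1{12}D(q_{j-1},q_j)+O(Z).$$

Taking $q$ to be the indicator of an optimal closed set of the original graph shows that $-1\le E_j\le O(Mk)$. Permanent constraints are never removed, so we may also take $q=q_{j'}$ for any $j'>j$. Since $2^j\operatorname{gap}(q_{j'})\le g_{j'}/2+O(1)$,
$$\tfrac12g_{j'}+\tfrac16D(q_j,q_{j'})\le E_{j'}-E_j+\tfrac1{12}D(q_{j-1},q_j)+O(Z).\tag{5}$$

Sum (5) over $j$ with $j'=j+1$. The $E_j$ telescope. The distances on the right are absorbed on the left, apart from $D(q_0,q_1)=O(M)$. As $LZ\le M$, we get
$$\sum_jg_j+\sum_jD(q_{j-1},q_j)=O(Mk).$$
Each $g_j$ is at least $-n^{-5}$, so both sums are $O(Mk)$. Now sum (5) along the given sequence. A pair starting at index $0$ contributes only $O(M)$. ∎

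**Lemma 4.11.** *The run is not aborted, and $\kappa_{\rm tot}=O(Mk/\sqrt Q)$. Moreover,*
$$\sum_{\text{rounds}}\widehat\sum\lambda_c\big|\psi_c(s_c(p'))-\psi_c(s_c(p))\big|=O(Mk),\tag{6}$$
*and the total variation of all fine terms, sampled or not, is $O(Mk)$.*

*Proof.* Initially $\Phi=O(M)$, and $\Phi\ge-1$ at all times. Outside step 2, $\Phi$ increases in three ways:

- Doubling $t$ adds at most $g_j+O(Z)$, by Lemma 4.8(3).
- Enforcing edges adds $O(QL)\cdot Z/Q=O(M)$ in total.
- Adding $\psi_0$ to the fine terms at retired vertices adds $O(Zk)$ in total, by (2).

The errors in Lemma 4.8(1) total $O(Q^3L^2\sigma n^2)=O(Z)$. Lemma 4.10 now gives (6), and shows that the values $\Gamma$ sum to $O(Mk)$. The variation bound follows from (6) and (2), since $\lambda_c=\lambda$ for fine terms.

It remains to check the three limits. The number of steps is $O(Mk/\sqrt Q)=o(n^2)$. By Lemma 4.8(2), the number of rounds is at most
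$$O\big(Mk\sqrt Q/(\rho Z)\big)+8P_1+3L=o(T).$$

Each reported item contains a current edge whose slack has fallen from $1/2$ to below $4\sigma$. The fine term of that edge has variation at least $Q^3/6$. Reported items are disjoint and have at most $L$ edges each. So the number of permanent constraints is
$$O(n+Ln^2/R+LMk/Q^3)=o(Z/Q).$$
This count uses only the movement in earlier rounds, so it also covers the edges about to be enforced. Hence none of the limits can be the first to be exceeded. ∎

**Lemma 4.12.** *Summed over all chunks, $\sum_cJ_c=O(Mk\log^2(L/k))$.*

*Proof.* By (2), it suffices to bound $\widehat\sum J_c$. Fix a sampled chunk. At the end of a round of phase $j$, write $\psi_0(s_c)=y+z$ with $y=\psi_0(s_c(q_{j-1}))$. At the initial point take $z=0$. Put
$$\bar z=\operatorname{sign}(z)\,(|z|-2\beta)_+.$$
A change of $10\beta$ in $y+z$ forces a change of at least $3\beta$ in $y$ or in $\bar z$.

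*Changes in $\bar z$.* A round changes $\psi_0(s_c)$ by less than $\beta$. So $\bar z=0$ after the first round of a phase, and within the phase it changes only in rounds with $\lambda_c=\lambda$. Its reset at the next phase at most doubles its total variation. By (6), the changes in $\bar z$ account for $O(Mk)$ of $\widehat\sum J_c$.

*Changes in $y$.* Let $h=\lceil\log(L/k)\rceil$, and cut the range of phase indices into $O(k)$ windows of length $2^h$. At most $O(k)$ of the intervals cross a window boundary. Every other interval is a union of at most $2(h+1)$ dyadic intervals $I$, each of length at most $2^h$.

Let $\Delta_I$ be the change in $y$ across $I$. If $y$ changes by at least $3\beta$ across the union, the Cauchy–Schwarz inequality gives
$$9\beta^2\le2(h+1)\sum_I\min\{1,\Delta_I^2\}.$$
Nonoverlapping intervals use distinct dyadic intervals. For each of the $h+1$ dyadic lengths, Lemma 4.10 bounds $\widehat\sum_c\sum_I\min\{1,\Delta_I^2\}$ by $O(Mk)$. So the changes in $y$ account for $O(Mk+h^2Mk)$. ∎

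*Proof of Theorem 4.6.* The sample size follows from (2). Lemma 4.11 shows that the run finishes, and it bounds $\kappa_{\rm tot}$.

In the last round, $t=n^3$ and $\Omega=O(Z)$. By (3) and Lemma 4.9, every $S$ closed under the enforced edges has $b(S)\ge\nu-n-O(1/n)$. Since $b(S)$ is an integer, König's theorem shows that the enforced edges contain a matching of size $\nu$.

Finally we count the good placements. At most $M+O(Z)$ of them are the last placement of their item. Consider any other good placement. A certificate of the item can fail only once the item or its pivot has reached its exit time. Since the placement is good, the item reaches its own exit time no later than its next placement.

At placement its slack was in $[a,2a)$ with $a\ge4\sigma$, and by the exit time the slack has changed by more than $a/16$. So $\ln(s_c+\sigma)$ has changed by at least $1/40$. There are two cases.

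- If the item is a singleton, its fine term has variation at least $1/40$ on this interval.
- If the item is a chunk, then either $\psi_0(s_c)$ has changed by at least $1/80=10\beta$, or $\psi_1(s_c)=\max_{e\in c}\psi_1(s_e)$ has changed by at least $1/80$. In the latter case, one of its fine terms has variation at least $1/80$ on this interval.

The intervals charged to any one term do not overlap. Lemmas 4.11 and 4.12 therefore give $K_{\rm good}=O(Mk\log^2(L/k))$, and Lemma 4.7 gives the same bound for $K$. ∎

## References

[1] A. Olshevsky. Minimum input selection for structural controllability. arXiv:1407.2884, 2014.

[2] A. Olshevsky. Minimal controllability problems. *IEEE Trans. Control of Network Systems*, 2014.

[3] C.-T. Lin. Structural controllability. *IEEE Trans. Automatic Control*, 1974.

[4] R. Shields and J. Pearson. Structural controllability of multiinput linear systems. *IEEE Trans. Automatic Control*, 1976.

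[5] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási. Controllability of complex networks. *Nature*, 2011.

[6] C. Commault and J.-M. Dion. Input addition and leader selection for the controllability of graph-based systems. *Automatica*, 2013.

[7] S. Pequito, S. Kar and A. P. Aguiar. A framework for structural input/output and control configuration selection in large-scale systems. arXiv:1309.5868.

[8] S. Assadi, S. Khanna, Y. Li and V. Preciado. Complexity of the minimum input selection problem for structural controllability. *IFAC NecSys*, 2015.

[9] J. Hopcroft and R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Computing*, 1973.

[10] T. Feder and R. Motwani. Clique partitions, graph compression and speeding-up algorithms. *J. Computer and System Sciences*, 1995.

[11] J. van den Brand et al. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.

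[12] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[13] J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023. arXiv:2309.16629.

[14] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. arXiv:2407.10830, 2024.

[15] A. Bernstein, J. Blikstad, J. Li, T. Saranurak and T.-W. Tu. Combinatorial maximum flow via weighted push-relabel on shortcut graphs. *FOCS*, 2025. arXiv:2510.17182.

[16] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.

[17] J. Li and A. Wice. Maximum flow without the outer IPM. arXiv:2608.17384, 2026.

[18] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

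[19] J. Basch, L. Guibas and J. Hershberger. Data structures for mobile data. *J. Algorithms*, 1999.

[20] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.

[21] G. Ramos, A. P. Aguiar and S. Pequito. Structural systems theory: an overview of the last 15 years. arXiv:2008.11223.
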